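# Recovering Support Vectors from a Single Agent in Distributed Stochastic Subgradient Training

Claude

*Autonomous unpublished manuscript*

**Abstract:** Distributed support vector machines exchange hyperplanes instead of support vectors partly for privacy. This paper asks what the hyperplanes reveal. We assume a unique, strictly complementary solution, and that each agent holds at least three examples, with distinct feature vectors and not all support vectors. Then the infinite trajectory of any one agent almost surely determines every support vector in the network, with its label and grouped by owner. The observer needs no knowledge of the jointly connected graph or its doubly stochastic weights. The result survives arbitrary cancelling perturbations of size $o(\log t)$, measured in step lengths. This order is sharp: perturbations of size $O(\log t)$ can hide everything except the optimal hyperplane, the span of the margin examples and one projected distribution. That distribution remains recoverable in every causal run with perturbations of size $t^{o(1)}$. The results concern identifiability, not efficient attacks.

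**Key Words:** Distributed algorithm, support vector machine, stochastic subgradient, switching topology, privacy, Erdős–Rényi law.

## 1 Introduction

A network can train a support vector machine (SVM) by circulating support vectors [1] or by circulating candidate hyperplanes [2]. Wang, Lin and Hong [3] take the second route, with stochastic subgradients over a switching network, and give information privacy as a reason. The hope is plausible. A remote agent's steps arrive mixed with everyone else's, through weights that the receiver may not know.

Existing attacks exploit direct access or algebraic structure. The attack in [4] targets immediate neighbours. El Mrini, Cyffers and Bellet [5], the closest work, reach distant agents by solving linear systems. They need the gossip matrices and a model of nearly constant gradients, and the agents they can reach depend on the graph. Public weights are also assumed in [6], while [7] attacks neighbourhood aggregates by lattice methods. Proposed defences include noise that cancels over time [8] or across agents [9], and secret time-varying weights [10].

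We ask whether one agent can recover the support vectors of the whole network without knowing how its messages were mixed, and how much cancelling noise is needed to prevent this. Under Assumptions 1 and 2 below, the contributions are:

- **Complete recovery.** One trajectory determines all support vectors, at any distance, under unknown adversarial switching and cancelling masks of size $o(\log t)$ (Theorem 1).
- **A sharp threshold.** Masks of size $O(\log t)$ can defeat complete recovery (Theorem 2). For causal runs we identify what still leaks (Theorem 3). The two descriptions match when the support vectors span the space.
- **A limit law.** Below the threshold, we find the almost sure limit set of the iterates on windows of length $\log t$. It does not depend on the network (Theorem 4).

The starting idea comes from Rényi's stochastic geyser problem. Bártfai [11] showed that a random walk with exponential moments, observed with error $o(\log t)$, determines its step distribution; see also [12, 13]. SVM iterates are not a random walk. Their step distribution jumps at the margins, they stay near those margins (compare [14]), and there the network and the mask decide which steps are taken. We remove this influence by a monotonicity argument, in the spirit of reflection maps [15]. We then use the bias coordinate to separate the agents.

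Section 2 formulates the problem. Section 3 states and proves the results. Section 4 gives an example, and Section 5 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Preliminaries

There are $M$ agents. At time $t$, agent $i$ gives weight $a_i^q(t)\ge0$ to agent $q$, and the positive weights define the communication graph. We use the connectivity condition of [3].

**Assumption 1.** *Each matrix $A(t)=(a_i^q(t))$ is doubly stochastic. Its diagonal entries and its nonzero entries are at least some $\nu>0$. For some $B$, the union of any $B$ consecutive graphs is strongly connected.*

By [16], there are then $C$ and $\varrho<1$ such that

$$\big|[A(t)\cdots A(s)]_{iq}-1/M\big|\le C\varrho^{\,t-s},\qquad t\ge s. \tag{1}$$

Throughout, $C$ and $c$ are positive constants that do not depend on time and may change from line to line. We write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$.

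### 2.2 Formulation

Agent $i$ holds $N_i$ examples $(x_j,y_j)\in\mathbf R^p\times\{\pm1\}$, indexed by $j\in\mathcal J_i$, with fixed slacks $c_j<1$. The sets $\mathcal J_i$ are disjoint. The usual SVM has $c_j=0$. For $\lambda>0$, put

$$\xi=(w,b),\quad D=\mathrm{diag}(I_p,0),\quad z_j=y_j(x_j,1),\quad u_j=\tfrac{\lambda}{M}z_j,\quad \pi_j=\tfrac1{N_i}\ \ (j\in\mathcal J_i).$$

The objective of [3], divided by $M$, is

$$F(\xi)=\tfrac12\xi^\top D\xi+\tfrac\lambda M\sum_j\pi_j\big(1-c_j-\langle z_j,\xi\rangle\big)_+ .$$

At a minimizer $\xi^*$, example $j$ is *violating* ($j\in\mathcal V$) if $\langle z_j,\xi^*\rangle<1-c_j$, and is a *margin example* ($j\in\mathcal A$) if equality holds. The support vectors are $\mathcal S=\mathcal V\cup\mathcal A$. Put $\omega=D\xi^*$.

**Assumption 2.**

*(a) The minimizer is unique and strictly complementary: for some $\sigma_j\in(0,1)$,*

$$\omega=\sum_{j\in\mathcal V}\pi_ju_j+\sum_{j\in\mathcal A}\sigma_j\pi_ju_j. \tag{2}$$

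*(b) Each agent has $N_i\ge3$ examples, their feature vectors are distinct, and at least one of them is not a support vector.*

Uniqueness forces $\mathcal A\neq\emptyset$, since otherwise $F$ would be affine in $b$ near $\xi^*$. Let $Q$ be the orthogonal projection onto $\mathrm{span}\{z_j:j\in\mathcal A\}$, and let $P=I-Q$.

Fix step sizes $\eta_t=\eta t^{-\alpha}$, with $\eta>0$ and $0<\alpha\le1$, and arbitrary deterministic initial points.

**Algorithm 1.** At time $t\ge1$, agent $i$ draws $j=J_i(t)$ uniformly from $\mathcal J_i$, independently of all other draws, and computes

$$\begin{aligned}
m_i(t)&=\textstyle\sum_q a_i^q(t)\,\xi_q(t-1),\\
\chi_i(t)&=\mathbf 1\{\langle z_j,\ m_i(t)+\eta_te_i(t)\rangle<1-c_j\},\\
\xi_i(t)&=m_i(t)-\eta_t\big[Dm_i(t)-\lambda\chi_i(t)z_j-d_i(t)\big].
\end{aligned}$$

With $d=e=0$, this is the standard distributed stochastic subgradient iteration [17] for the problem of [3]. Averaging or projecting the final output, as in [3], does not affect it.

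The vectors $d_i(t),e_i(t)$ form the *mask*. With $\Sigma(t)=\frac1M\sum_{s\le t}\sum_id_i(s)$, its *size* is

$$h(t)=1+\max_{s\le t}\max_i\big(\|d_i(s)\|+\|e_i(s)\|+\|\Sigma(s)\|\big).$$

A run is *causal* if its draws, weights and mask are adapted to a filtration $(\mathcal F_t)$ such that the draws at time $t$ are independent of $\mathcal F_{t-1}$.

**Remark 1.** Gaussian noise of bounded variance that sums to zero across agents has size $O(\sqrt{\log t})$ almost surely. So do the successive differences of Gaussian noise of bounded variance. Independent noise that does not cancel has size about $\sqrt t$ and is outside our results.

## 3 What the Hyperplanes Reveal

### 3.1 Main results

The *support list* is the unordered list of the pairs

$$\big(\{(x_j,y_j):j\in\mathcal S\cap\mathcal J_i\},\ N_i\big),$$

taken over the agents that own a support vector.

**Theorem 1.** *There is a map $\Psi$, depending only on $p$ and the step sizes, with the following property. Let Assumption 2 hold. For almost every sequence of draws, for all weights satisfying Assumption 1, all masks with $h(t)=o(\log t)$ and every agent $o$,*

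$$\Psi\big(\xi_o(1),\xi_o(2),\dots\big)=\text{the support list}.$$

Here the weights and the mask may depend on the data and on all draws, including future ones. For larger masks, define the independent, identically distributed vectors

$$X(t)=\sum_i\mathbf 1\{J_i(t)\in\mathcal V\}\,Pu_{J_i(t)} .$$

By (2), $\mathbf EX=P\omega$.

**Theorem 2.** *Under Assumptions 1 and 2, with causal weights, there is a causal mask with $h(t)=O(\log t)$ almost surely for which the joint law of all $\xi_i(t)$, $t\ge1$, depends on the training data only through $\xi^*$, $P$ and the law of $X$. If $P=0$, it depends only on $\xi^*$.*

**Theorem 3.** *Under Assumptions 1 and 2, consider any causal run with $h(t)=t^{o(1)}$ almost surely. The trajectory of any one agent almost surely determines $\xi^*$ and the law of $X$, by a rule depending only on $p$ and the step sizes.*

The atoms of $X$ include $Pu_j$ for every $j\in\mathcal V$. If the vectors $z_j$, $j\in\mathcal S$, span $\mathbf R^{p+1}$, these atoms span the range of $P$. In that case Theorem 3 recovers exactly the information that Theorem 2 leaves exposed.

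### 3.2 Convergence along typical draws

Let $\Delta$ be the set of nonnegative vectors $f=(f_j)$ that sum to one on each $\mathcal J_i$. Let $f(t)\in\Delta$ be the indicator vector of the examples drawn at time $t$. Put

$$H(f)=\sum_jf_j\log\frac{f_j}{\pi_j},\qquad K(t)=\sum_{s\le t}f(s),\qquad n_t(s)=\frac{K(t+\lfloor s\log t\rfloor)-K(t)}{\log t}.$$

On each bounded range of $s$, $n_t$ is defined for large $t$. Limits of paths are always locally uniform on $\mathbf R$. Let $\mathcal N$ be the set of absolutely continuous paths $n$ with $n(0)=0$, $\dot n\in\Delta$ almost everywhere, and $\int_{\mathbf R}H(\dot n)\le1$.

**Lemma 1.** *Almost every sequence of draws has the following two properties.*

*(a) For each $\varepsilon>0$ there is $\beta$ such that, for large $t$ and $\ell=\lceil\beta\log t\rceil$, the average of $f(s)$ over $t-\ell<s\le t$ is within $\varepsilon$ of $\pi$.*

*(b) The set of limit points of $(n_t)$ is $\mathcal N$.*

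*Proof.* Part (a) follows from Hoeffding's inequality and the Borel–Cantelli lemma.

Part (b) is a functional Erdős–Rényi law [13], whose proof we recall. By Mogulskii's theorem [18, Theorem 5.1.2], $n_t$ satisfies a large deviation principle in the uniform norm on $[-k,k]$, with speed $\log t$ and good rate function $\int_{-k}^kH(\dot n)$. Lying outside a fixed neighbourhood of the paths of rate at most one therefore has probability at most $t^{-1-c}$ for large $t$. This happens finitely often.

A neighbourhood of a path of rate less than one has probability at least $t^{-1+c}$. Using disjoint windows, it is visited infinitely often. Such paths are dense in $\mathcal N$, by mixing with the path $s\mapsto s\pi$. Taking countably many neighbourhoods and all integers $k$ proves (b). ∎

Call such draws *typical*. The rest of Sections 3.2–3.4 is deterministic, given typical draws. Define

$$\Phi_f(r)=\Big\langle\omega-\sum_{j\in\mathcal V}f_ju_j,\ r\Big\rangle+\sum_{j\in\mathcal A}f_j\langle u_j,r\rangle_- .$$

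This function is affine in $f$, and convex and positively homogeneous in $r$. By (2),

$$\Phi_\pi(r)\ge\sum_{j\in\mathcal A}\pi_j\min(\sigma_j,1-\sigma_j)\,|\langle u_j,r\rangle|.$$

Hence, for some $\iota>0$,

$$\Phi_f(r)\ge(\iota-C\|f-\pi\|)\,\|r\|\qquad\text{whenever }r=Qr. \tag{3}$$

**Lemma 2.** *Let $R(t)=QR(t)$ satisfy $R(t)=R(t-1)-Q\gamma(t)+o(1)$, with $\gamma$ bounded. Suppose that, for large $t$ and some nondecreasing $k(t)\ge0$,*

$$\langle\gamma(t),R(t-1)\rangle\ge\Phi_{f(t)}(R(t-1))-k(t).$$

*Then $R(t)=O(k(t)+\log t)$.*

*Proof.* Take $\ell$ from Lemma 1(a), with $\varepsilon$ small, and let $r=R(t-\ell)$. Within the block, $R(s)=r+O(\ell)$. Summing the hypothesis and using (3) gives

$$\langle r-R(t),r\rangle\ge\ell\big[\iota\|r\|/2-C(k(t)+\ell)\big].$$

Thus $\|R(t)\|^2\le\|r\|^2-\iota\ell\|r\|+C\ell(k(t)+\ell)$, and so

$$\|R(t)\|\le\max\{\|R(t-\ell)\|,\ C(k(t)+\log t)\}.$$

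Induction on $t$ completes the proof. ∎

Let $\bar\xi$ be the average of the agents' iterates, and put

$$G(t)=\sum_i\chi_i(t)u_{J_i(t)},\qquad \zeta(t)=\bar\xi(t)-\xi^*-\eta_{t+1}\Sigma(t).$$

Averaging Algorithm 1 gives

$$\zeta(t)-\zeta(t-1)=-\eta_t\big[D\bar\xi(t-1)-G(t)\big]+(\eta_t-\eta_{t+1})\Sigma(t).$$

Since $1/t=O(\eta_t)$, this can be written as

$$\zeta(t)=\zeta(t-1)-\eta_tg(t),\qquad g(t)=\omega+D\zeta(t-1)-G(t)+O(\eta_th(t)). \tag{4}$$

**Lemma 3.** *Let $h(t)=t^{o(1)}$ and $R(t)=Q\zeta(t)/\eta_{t+1}$. Then*

$$\xi_i(t)=\xi^*+\zeta(t)+O(\eta_th(t)),\qquad\zeta(t)\to0,\qquad R(t)=O(h(t)+\log t).$$

*Moreover, for large $t$ we have $PG(t)=X(t)$ and, for all $r,r'$,*

$$\langle\omega-G(t),r'-r\rangle\le\Phi_{f(t)}(r')-\Phi_{f(t)}(r)+C\big(h(t)+\|Qr-R(t-1)\|\big). \tag{5}$$

*Proof.* In each step, the deviations $\xi_i-\bar\xi$ are mixed by $A(t)$, multiplied by $I-\eta_tD$, and perturbed by $O(\eta_th(t))$. Since $\|I-\eta_tD\|\le1$ eventually, (1) gives the first claim. In particular, the points tested in $\chi_i(t)$ are within $O(\eta_th(t))$ of $\xi^*+\zeta(t-1)$. By (4), $D\zeta(t)=(1-\eta_t)D\zeta(t-1)+O(\eta_t)$, so $D\zeta$ and $g$ are bounded.

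Fix $\delta>0$. Convexity and uniqueness give $F(\xi^*+r)-F(\xi^*)\ge c\|r\|$ for $\|r\|\ge\delta$. Take a block from Lemma 1(a) and let $r=\zeta(t-\ell)$. All points tested in the block are within $o(1)$ of $\xi^*+r$. The subgradient inequalities for the quadratic and the sampled hinges yield

$$\frac1\ell\sum_{t-\ell<s\le t}\langle g(s),r\rangle\ge F(\xi^*+r)-F(\xi^*)-C\varepsilon\|r\|-o(1)(1+\|r\|).$$

Choose $\varepsilon$ small. Since $\eta_t\ell\to0$ and $\eta_s/\eta_t\to1$ within the block, for large $t$ we get

$$\|\zeta(t)\|\le\max\{2\delta,\ \|\zeta(t-\ell)\|-c\eta_t\ell\}.$$

Iterating backwards and using $\sum\eta_t=\infty$ gives $\limsup\|\zeta(t)\|\le2\delta$. Hence $\zeta(t)\to0$.

For large $t$, a drawn example $j\notin\mathcal A$ therefore has $\chi=\mathbf 1\{j\in\mathcal V\}$. This gives $PG=X$. For a drawn $j\in\mathcal A$, $\chi$ indicates whether $\langle u_j,R(t-1)\rangle+O(h(t))$ is negative. Consequently

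$$\langle u_j,r'\rangle_-\ge-\chi\langle u_j,r'\rangle,\qquad\langle u_j,r\rangle_-\le-\chi\langle u_j,r\rangle+C\big(h(t)+\|Qr-R(t-1)\|\big).$$

Summing these inequalities proves (5).

Finally, $1/\eta_{t+1}-1/\eta_t$ is bounded, so (4) gives $R(t)=R(t-1)-Q(\omega-G(t))+o(1)$. Apply Lemma 2, using (5) with $r=R(t-1)$ and $r'=0$. ∎

### 3.3 The limit set of one trajectory

An agent $o$ can compute the paths

$$\phi_t(s)=\frac{\xi_o(t+\lfloor s\log t\rfloor)-\xi_o(t)}{\eta_t\log t}.$$

**Theorem 4.** *Let Assumptions 1 and 2 hold. For each $n\in\mathcal N$ there is exactly one absolutely continuous path $\rho=\rho^n$ on $\mathbf R$ with*

$$-\dot\rho(s)\in\partial\Phi_{\dot n(s)}(\rho(s))\ \text{ a.e.},\qquad P\rho(0)=0,\qquad\sup_s\|Q\rho(s)\|<\infty. \tag{6}$$

*For typical draws and $h(t)=o(\log t)$, the set of limit points of $(\phi_t)$ is*

$$\mathcal L=\{\rho^n-\rho^n(0):n\in\mathcal N\}.$$

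*Proof. Uniqueness.* The inclusion gives $P\dot\rho=P(\sum_{\mathcal V}\dot n_ju_j-\omega)$, which determines $P\rho$. Also, $\partial\Phi_f(\rho)=\partial\Phi_f(Q\rho)$, so homogeneity gives $\langle\dot\rho,Q\rho\rangle=-\Phi_{\dot n}(Q\rho)$. By (3) and Pinsker's inequality, almost everywhere on $\{Q\rho\ne0\}$,

$$\frac d{ds}\|Q\rho\|\le-\iota+C\|\dot n-\pi\|\le-\frac\iota2+CH(\dot n).$$

Since $Q\rho$ is bounded and $H(\dot n)$ is integrable, $Q\rho$ vanishes at arbitrarily negative times. Hence

$$\|Q\rho(s)\|\le C\int_{-\infty}^sH(\dot n). \tag{7}$$

The distance between two solutions thus tends to zero at $-\infty$. It is nonincreasing, because subdifferentials are monotone. So the solutions coincide.

*Existence and limit points.* Take typical draws and a run with $h=o(\log t)$. Write $L=\log t$ and

$$\rho_t(s)=\frac{\zeta(t+\lfloor sL\rfloor)-P\zeta(t)}{\eta_tL}.$$

By Lemma 3, $\phi_t-(\rho_t-\rho_t(0))\to0$, and $\limsup_t\|Q\rho_t(s)\|$ is bounded independently of $s$. On bounded intervals, each step changes $\rho_t$ by $-(\omega-G+o(1))/L$. Thus every subsequence of $(n_t,\rho_t)$ has a further subsequence converging to a Lipschitz pair $(n,\rho)$. Here $n\in\mathcal N$, $P\rho(0)=0$, and $Q\rho$ is bounded.

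Fix a vector $y$. Apply (5) with $r=L\rho_t(s)$ and $r'=Ly$. Its error term is $o(L)$. So one step, with indicator vector $f$, increases $\frac12\|\rho_t-y\|^2$ by at most

$$L^{-1}\big[\Phi_f(y)-\Phi_f(\rho_t)+o(1)\big].$$

Sum over the steps in $[s_1,s_2]$. Since $\Phi_f$ is affine in $f$, these are Stieltjes sums against the nondecreasing coordinates of $n_t$. They converge, giving

$$\tfrac12\|\rho(s_2)-y\|^2-\tfrac12\|\rho(s_1)-y\|^2\le\int_{s_1}^{s_2}\big[\Phi_{\dot n}(y)-\Phi_{\dot n}(\rho)\big]ds.$$

Differentiate for all rational $y$. This yields the inclusion in (6), so $\rho=\rho^n$. By Lemma 1(b), every $n\in\mathcal N$ arises in this way. ∎

### 3.4 Recovery of the support vectors

For $U\subseteq\mathcal S$, let $\mu_U$ be the law of $\sum_i\mathbf 1\{J_i\in U\}u_{J_i}$. It is a convolution over the agents. Convolutions need not factor uniquely, but the bias coordinate makes this one do so.

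**Lemma 4.** *Among training sets satisfying Assumption 2(b) and nonempty sets $U\subseteq\mathcal S$, the law $\mu_U$ determines the unordered list of pairs $(\{z_j:j\in U\cap\mathcal J_i\},N_i)$ with $U\cap\mathcal J_i\ne\emptyset$.*

*Proof.* Every agent can contribute zero. Hence $\lambda/M$ is the least nonzero absolute value of the last coordinate of an atom, and we may scale it out.

Take two representations of the same law. Their feature vectors generate a free abelian group $\Gamma\subset\mathbf R^p$ of finite rank. The ring $\mathbf R[\Gamma][Z,Z^{-1}]$ is a Laurent polynomial ring, so it has unique factorization. Its units are the nonzero multiples of the monomials $[x]Z^m$. The generating polynomial of $\mu_U$ is the product of

$$q_i=\frac{k_i+f_i^+Z+f_i^-Z^{-1}}{N_i},\qquad f_i^\pm=\sum_{j\in U\cap\mathcal J_i,\ y_j=\pm1}[\pm x_j],$$

where $k_i=|\mathcal J_i\setminus U|\ge1$.

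Each nonconstant $q_i$ is irreducible. Indeed, a factor involving only one power of $Z$ divides $k_i$, so it is a unit. Any other factorization requires $f_i^+f_i^-\ne0$ and has the form $N_iZq_i=(aZ+b)(a'Z+b')$, with coefficients in $\mathbf R[\Gamma]$. Then

$$k_i^2-4f_i^+f_i^-=(ab'-a'b)^2.$$

Substitute $[x]\mapsto e^{\langle\theta,x\rangle}$ with $\theta\in\mathbf R^p$. The right side is nonnegative. But $f_i^+f_i^-\ge e^{\langle\theta,x_j-x_l\rangle}$ for some $x_j\ne x_l$, which is unbounded. This is a contradiction.

The factors of the two representations therefore agree up to order and units. Suppose $q'=c[x]Z^mq$. If $m=0$, the coefficient of $Z^0$ forces $x=0$. The supports then agree, and comparing coefficients gives $k=k'$ and $N=N'$.

If $m\ne0$, then $m=\pm1$. The coefficient of $Z^m$ in $q$ must vanish, and that of $Z^{-m}$ must be a single term. So $q$ and $q'$ each have two terms, whose roles are exchanged. Comparing coefficients gives $kk'=1$, hence $N=2$, which is excluded. ∎

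*Proof of Theorem 1.* By Lemma 3 and Theorem 4, the trajectory determines $\omega$ and $\mathcal L$. It suffices to show that these determine the support list. Define

$$\tau(v)=\sup\{T\ge0:\ \text{some }\phi\in\mathcal L\text{ has }\phi(s)=s_+(v-\omega)\text{ for all }s\le T\}.$$

This is the longest time for which a limit path can leave rest with velocity $v-\omega$. Also put

$$I_U(v)=\min\Big\{H(f):f\in\Delta,\ \sum_{j\in U}f_ju_j=v\Big\},$$

with value $+\infty$ if there is no such $f$. By the Gibbs variational formula, the convex conjugate of $I_U$ is the logarithmic moment generating function $\Lambda_U$ of $\mu_U$.

*Step 1: computing $\tau$.* Suppose $\langle u_j,v-\omega\rangle\ne0$ for all $j\in\mathcal A$, and let

$$U(v)=\mathcal V\cup\{j\in\mathcal A:\langle u_j,v-\omega\rangle<0\}.$$

We claim that

$$\tau(v)=1/I_{U(v)}(v). \tag{8}$$

If $\phi=\rho^n-\rho^n(0)$ vanishes on $(-\infty,0]$, then (7) gives $\rho^n(0)=0$. Along the ray, (6) reads $v=\sum_{U(v)}\dot n_ju_j$. Hence $TI_{U(v)}(v)\le1$ whenever $T>0$ is admissible.

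Conversely, suppose this inequality holds. Let $\dot n$ be a minimizing $f$ on $[0,T]$, and $\pi$ elsewhere. Then $n\in\mathcal N$, and $\rho^n=0$ on $(-\infty,0]$ by (2) and (7). The ray solves the inclusion on $[0,T]$, so it equals $\rho^n$ there by monotonicity. This proves (8).

*Step 2: a region where all support vectors act.* Let $W=\mathrm{span}\{u_j:j\in\mathcal S\}$. The domain of $I_{\mathcal S}$ contains $0$ and every $u_j$, $j\in\mathcal S$, so its affine hull is $W$.

For each $j\in\mathcal A$, move mass $(1-\sigma_j)\pi_j$ from $j$ to a non-support example of the same agent. By (2), this writes $\omega=\sum_{\mathcal S}f_ju_j$ with $f\in\Delta$ strictly positive. Hence $\omega$ lies in the relative interior of the domain.

Moreover, $\langle z_j,Q\xi^*\rangle=1-c_j>0$ for $j\in\mathcal A$. For small $\varepsilon>0$, the point $\omega-\varepsilon Q\xi^*$ therefore has an open neighbourhood $O$ in $W$ on which $U(v)=\mathcal S$ and $I_{\mathcal S}<\infty$. By (6), $\tau$ vanishes outside $W$. It follows that $W=\mathrm{span}\{v:\tau(v)>0\}$.

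*Step 3: comparing two training sets.* Let a second training set, marked by primes, satisfy Assumption 2 and have the same $\omega$ and $\mathcal L$. Then $\tau'=\tau$ and $W'=W$. Shrink $O$ so that it lies in one cell of the finitely many proper hyperplanes $\langle u'_j,v-\omega\rangle=0$ of $W$, where $j\in\mathcal A'$. By (8), $I_{\mathcal S}=I'_{U'}$ on $O$, for a fixed $U'\subseteq\mathcal S'$.

The range of $\nabla\Lambda_{\mathcal S}$ is the relative interior of the domain of $I_{\mathcal S}$. So the set of $\theta\in W$ with $\nabla\Lambda_{\mathcal S}(\theta)\in O$ is nonempty and open in $W$. For such $\theta$, the maximum of $\langle\theta,v\rangle-I_{\mathcal S}(v)$ is attained in $O$. The same point is a local maximum, hence a global maximum, of the concave function $\langle\theta,v\rangle-I'_{U'}(v)$.

Thus $\Lambda_{\mathcal S}=\Lambda'_{U'}$ on an open subset of $W$, and analyticity gives $\mu_{\mathcal S}=\mu'_{U'}$. Lemma 4 yields $|\mathcal S|=|U'|\le|\mathcal S'|$. By symmetry, equality holds, so $U'=\mathcal S'$. By Lemma 4 again, the support lists agree. ∎

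**Remark 2.** The requirement of a non-support example cannot simply be dropped. Suppose two agents hold only violating examples. Shift their vectors $z_j$ by small opposite vectors $\pm(\delta,0)$. A bounded mask, eventually constant and of zero sum, then reproduces the original trajectories.

### 3.5 Hiding with logarithmic masks

*Proof of Theorem 2.* Define a process in $\xi^*+\mathrm{range}\,P$ by

$$\xi(0)=\xi^*,\qquad\xi(t)=\xi(t-1)-\eta_t\big[PD\xi(t-1)-X(t)\big].$$

Its law depends only on $\xi^*$, $P$ and the law of $X$.

Since $\mathcal A\neq\emptyset$, the range of $P$ does not contain the bias direction. So $PDP$ is positive definite on that range. Solving the recursion writes $\xi(t)-\xi^*$ as a weighted sum of the bounded independent vectors $X(s)-\mathbf EX$. The weights have norms at most $C\eta_s\exp(-c\sum_{s<l\le t}\eta_l)$. These bounds have a bounded sum and a maximum of order $O(t^{-c})$. Hoeffding's inequality and the Borel–Cantelli lemma give $\xi(t)\to\xi^*$ almost surely.

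Now put $R(t)=-Q\Sigma(t)$, take $e_i(t)=R(t-1)$, and choose $d_i(t)$ so that $\xi_i(t)=\xi(t)$ for every $i$ and $t\ge1$. This is a causal recursion. For $t\ge2$,

$$d_i(t)=QD\xi(t-1)+X(t)-\lambda\chi_i(t)z_{J_i(t)}.$$

Thus $d_i$ is bounded, and $R(t)=R(t-1)-Q(\omega-G(t))+o(1)$.

A drawn margin example has $\chi=\mathbf 1\{\langle u_j,R(t-1)\rangle<0\}$. For large $t$, any other drawn example has indicator $\mathbf 1\{j\in\mathcal V\}$ at $\xi(t-1)$. Moving the test point by $\eta_tR(t-1)$ therefore gives

$$(\chi-\mathbf 1\{j\in\mathcal V\})\,\langle u_j,R(t-1)\rangle\le0.$$

It follows that $\langle\omega-G(t),R(t-1)\rangle\ge\Phi_{f(t)}(R(t-1))$. By Lemma 2, $R(t)=O(\log t)$.

In particular, $\eta_tR(t-1)\to0$, so $PG(t)=X(t)$ eventually. The increments of $P\Sigma(t)$ are $X(t)-PG(t)$, so $P\Sigma(t)$ is eventually constant. Hence $h(t)=O(\log t)$. ∎

This mask is coordinated and uses the solution. Its role is to show that no observer can improve the order in Theorem 1, and it is not proposed as a protocol.

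### 3.6 What causal masks leave exposed

We need an auxiliary estimate for random walks. Its last step is the method of estimation by pairwise tests due to Le Cam [19] and Birgé [20]. Write $\kappa_k$ for the $k$-th cumulant.

**Lemma 5.** *Fix $k\ge1$ and let $\varepsilon=1/(2k2^k+4)$. For large $T$ there is an estimator $\hat\kappa(Y_1,\dots,Y_T)$ with the following property. Let $(S_t)$ be an adapted random walk whose steps are independent of the past and uniform on a list of at most $\log T$ numbers in $[-1,1]$, with repetitions allowed. If $(Y_t)$ is adapted and $|Y_t-S_t|\le T^\varepsilon$, then $|\hat\kappa-\kappa_k|\le T^{-\varepsilon}$ with probability at least $1-1/T$.*

*Proof.* Put $E=\lceil T^\varepsilon\rceil+1$. Fix two step laws on $[-1,1]$ whose $k$-th cumulants differ by at least $T^{-\varepsilon}/2$. We first find a test between them with error at most $Ce^{-c\sqrt T}$, for all adapted observation errors bounded by $E$. Constants depend only on $k$.

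If the means differ by more than $1/E$, thresholding $Y_T$ suffices. Otherwise, subtract the first mean from all steps. For $r\le m=\lfloor T/E^2\rfloor$, put $Z_r=S_{rE^2}/E$, and round $Y_{rE^2}/E$ to the nearest integer $O_r$, with $O_0=0$. Then $|O_r-Z_r|\le2$, and the increments of $Z$ have bounded moments of each order. Fix possible laws $\mathbf P,\mathbf P'$ of $(O_r)$ under the two hypotheses.

*One step.* Let $o=(o_1,\dots,o_r)$ be a history possible under both laws. Put $\psi_o(\theta)=\log\mathbf E[e^{\theta Z_r}\mid o]$, and define $\psi'_o$ likewise. Let $\Lambda,\Lambda'$ be the logarithmic moment generating functions of an increment of $Z$. Denote the coefficients of $\theta^j$ in $\psi'_o-\psi_o$ and $\Lambda'-\Lambda$ by $b_j(o)$ and $\delta_j$. For $j\le k$ these are bounded, and $|\delta_k|\ge cT^{-k\varepsilon}$.

Let $p,p'$ be the conditional laws of the next symbol $y$, and write $\Delta b_j=b_j(oy)-b_j(o)$. Define nonnegative numbers $v_j$ and a probability vector $q$ by

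$$1-v_0^2=\sum_y\sqrt{p(y)p'(y)},\qquad q=\frac{\sqrt{pp'}}{1-v_0^2},\qquad v_j^2=\mathbf E_q(\Delta b_j)^2 .$$

If $v_0=1$, let $q$ move to an absorbing state with $b_j=0$ and $v_0=1$. We claim that

$$|\mathbf E_q\Delta b_j-\delta_j|\le C\sum_{0\le l<j}v_l,\qquad1\le j\le k. \tag{9}$$

This is trivial if $v_0^2\ge1/2$. Otherwise $q\le p+p'$. Put $V=\exp(\psi_{oy}-\psi_o-\Lambda)$, and define $V'$ likewise. Independence of the next increment from the past gives $\mathbf E_pV=\mathbf E_{p'}V'=1$.

The $j$-th coefficients of $V$ and $V'$ are $O((1+|y-o_r|)^j)$, so their second moments are bounded. Since $\|\sqrt p-\sqrt{p'}\|_2=\sqrt2\,v_0$, Cauchy–Schwarz shows that each nonconstant coefficient has $q$-mean $O(v_0)$. Take $q$-means of the coefficient of $\theta^j$ in the identity

$$V'e^{\Lambda'-\Lambda}=V\exp\Big(\sum_{l\ge1}\Delta b_l\,\theta^l\Big).$$

This gives $|\mathbf E_q\Delta b_j-\delta_j|\le Cv_0+C\sum_{1\le l<j}(v_l+|\delta_l|)$. Induction on $j$ proves (9).

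*Many steps.* From any history, run the chain $q$ until the accumulated $v_0^2$ reaches one, or for $w$ steps if that is sooner. Let $N\ge1$ be the expected duration. Let $\bar v_j^2$ be the expected accumulated $v_j^2$ divided by $N$, so that $\bar v_0^2\le2/N$. Telescoping the bounded quantities $b_j$ and $b_j^2$, and using (9) and Cauchy–Schwarz, gives

$$|\delta_j|+\bar v_j^2\le C\Big(N^{-1}+\sum_{0\le l<j}\bar v_l\Big).$$

By induction, the left side is at most $CN^{-2^{-j}}$. Hence $N\le C_1|\delta_k|^{-2^k}$, with $C_1$ independent of $w$.

Take $w=\lceil2C_1|\delta_k|^{-2^k}\rceil$. By Markov's inequality, each block of $w$ steps accumulates $\sum v_0^2\ge1$ with conditional probability at least $1/2$. Our choice of $\varepsilon$ gives $m/w\ge c\sqrt T$. Therefore

$$\sum\min(\mathbf P,\mathbf P')\le\sum\sqrt{\mathbf P\mathbf P'}=\mathbf E_q\prod(1-v_0^2)\le\Big(\frac{1+e^{-1}}2\Big)^{\lfloor m/w\rfloor}\le Ce^{-c\sqrt T}.$$

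Under each hypothesis, the possible laws form a convex set on a finite space, since one may randomize at time zero. The minimax theorem gives a single test valid for all of them. Making it deterministic at most doubles its error.

*Estimation.* Round the list entries to multiples of $1/T$. This changes $S_t$ by at most one and $\kappa_k$ by $O(1/T)$, and leaves $\exp(O(\log^2T))$ candidate laws. Test every pair whose cumulants differ by at least $T^{-\varepsilon}/2$. Output the cumulant of a candidate that wins all its tests, or zero if there is none. With probability at least $1-1/T$, the rounded true law wins all its tests. Every other winner then has cumulant within $T^{-\varepsilon}/2$ of it. ∎

*Proof of Theorem 3.* The limit of the trajectory is $\xi^*$. For $t=2^l$ and $s\le T=\lfloor\eta_t^{-1/2}\rfloor$, we have $\eta_tT^2=O(1)$ and $T^2/t=O(1)$. Use (4) for the $P$-component and Lemma 3 for the $Q$-component. Almost surely, uniformly in $s$,

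$$\frac{\xi_o(t+s)-\xi_o(t)}{\eta_t}=\sum_{r=1}^s\big[X(t+r)-P\omega-PD\zeta(t)\big]+O(T^{o(1)}).$$

Conditionally on $\mathcal F_t$, the sum is a random walk with steps uniform on a list of $\prod_iN_i$ vectors. The error is adapted.

Take the inner product with a rational vector $\theta$, divide by $\log T$, and apply Lemma 5 conditionally. Almost surely, the steps eventually lie in $[-1,1]$. Clipping the error at $T^\varepsilon$ preserves adaptedness and eventually has no effect. The failure probabilities are summable in $l$, and $T^{-\varepsilon}\log^kT\to0$.

Since $\zeta(t)\to0$, we recover every cumulant of $\langle\theta,X-P\omega\rangle$. These determine the law of the bounded vector $X-P\omega$.

Zero is an atom of $X$. So the supports of $X$ and $X-\mathbf EX$ span the same subspace of the range of $P$, and this subspace is now known. It contains $P\omega$, which is therefore the projection of $\omega$ onto it. This determines $P\omega$ and hence the law of $X$. ∎

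## 4 An Example

Let $p=2$, $M\ge3$, $\lambda=3M/2$ and $c_j=0$, and fix a secret number $a>0$.

- Agent 1 holds the positive examples $(1,a)$, $(1,-a)$, $(2,0)$.
- Agent 2 holds the negative examples $(-1,a)$, $(-1,-a)$, $(-2,0)$.
- Every other agent holds the positive examples $(2,0)$, $(3,0)$, $(4,0)$.

Equation (2) holds at $\xi^*=(1,0,0)$ with $\sigma_j=1/2$. The four examples involving $a$ are margin examples, and $P=0$. The minimizer is unique by (3), so Assumption 2 holds. Different values of $a$ give the same hyperplane and disjoint sets of support vectors.

For $v=(v_1,v_2,0)$ with $|v_2|/a<v_1<1-a|v_2|$, formula (8) becomes

$$\frac1{\tau(v)}=2\sum_{r\in\{+,-,0\}}f_r\log(3f_r),\qquad f_\pm=\frac{v_1\pm v_2/a}6,\quad f_0=1-\frac{v_1}3 .$$

For $v_2\ne0$, the right side is strictly decreasing in $a$. Any agent can therefore read $a$ from the durations of its own rare excursions, under every mask of size $o(\log t)$. The mask of Theorem 2 has size $O(\log t)$ and makes every iterate equal to $\xi^*$, whatever $a$ is. Thus $o(\log t)$ cannot be replaced by $O(\log t)$ in Theorem 1, even for an observer who sees the entire network.

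## 5 Conclusions

Under Assumptions 1 and 2, exchanging hyperplanes does not conceal the support vectors in the long run. Distance, secret switching and cancelling masks of size $o(\log t)$ all leave them identifiable from one trajectory. Logarithmic masks can prevent complete recovery, but in causal runs the law of the projected violating examples remains exposed under every subpolynomial mask. Complete recovery uses rare excursions of an infinite trajectory, and we have not bounded the time or computation needed for a given accuracy.

## References

[1] Y. Lu, V. Roychowdhury, L. Vandenberghe, Distributed parallel support vector machines in strongly connected networks, *IEEE Trans. Neural Networks*, 19, 2008.

[2] P. A. Forero, A. Cano, G. B. Giannakis, Consensus-based distributed support vector machines, *J. Machine Learning Research*, 11, 2010.

[3] Y. Wang, P. Lin, Y. Hong, Distributed stochastic subgrandient-based design for support vector machines, *Proc. 36th Chinese Control Conference*, 2017.

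[4] D. Pasquini, M. Raynal, C. Troncoso, On the (in)security of peer-to-peer decentralized machine learning, *IEEE Symp. Security and Privacy*, 2023.

[5] A. El Mrini, E. Cyffers, A. Bellet, Privacy attacks in decentralized learning, *Proc. ICML*, 2024.

[6] Privacy leakage before exact recovery: spatiotemporal mutual information bounds for decentralized federated learning, arXiv:2612.45970.

[7] W. Yu, C. Ji, J. Bjerva, Q. Li, When topology betrays privacy: lattice-based reconstruction attacks on secure aggregation in decentralized federated learning, arXiv:2609.08476.

[8] Y. Mo, R. M. Murray, Privacy preserving average consensus, *IEEE Trans. Automatic Control*, 62, 2017.

[9] S. Gade, N. H. Vaidya, Private optimization on networks, *Proc. American Control Conference*, 2018.

[10] H. Gao, Y. Wang, A. Nedić, Dynamics based privacy preservation in decentralized optimization, *Automatica*, 151, 2023.

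[11] P. Bártfai, Die Bestimmung der zu einem wiederkehrenden Prozess gehörenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer einzigen Realisation, *Studia Sci. Math. Hungar.*, 1, 1966.

[12] P. Erdős, A. Rényi, On a new law of large numbers, *J. Analyse Math.*, 23, 1970.

[13] P. Deheuvels, Functional Erdős–Rényi laws, *Studia Sci. Math. Hungar.*, 26, 1991.

[14] D. Davis, D. Drusvyatskiy, L. Jiang, Asymptotic normality and optimality in nonsmooth stochastic approximation, *Ann. Statist.*, 52, 2024.

[15] P. Dupuis, H. Ishii, On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications, *Stochastics and Stochastics Reports*, 35, 1991.

[16] A. Nedić, A. Olshevsky, A. Ozdaglar, J. N. Tsitsiklis, Distributed subgradient methods and quantization effects, *Proc. IEEE Conf. Decision and Control*, 2008.

[17] S. S. Ram, A. Nedić, V. V. Veeravalli, Distributed stochastic subgradient projection algorithms for convex optimization, *J. Optim. Theory Appl.*, 147, 2010.

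[18] A. Dembo, O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[19] L. Le Cam, Convergence of estimates under dimensionality restrictions, *Ann. Statist.*, 1, 1973.

[20] L. Birgé, Approximation dans les espaces métriques et théorie de l'estimation, *Z. Wahrsch. Verw. Gebiete*, 65, 1983.
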